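# Root-N confidence intervals without strong regularity for finite-order and analytic stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The individual confidence intervals of Lamm and Lu for a stochastic variational inequality (SVI) require a polyhedral feasible set and a strongly regular solution. We allow any closed convex semialgebraic set and remove strong regularity for two classes of problems, with solutions sought in a given bounded region. In the first class the solutions are finite in number, the residual grows at least like the $k$th power of the distance to them, and the random map has $k$ derivatives with square integrable bounds and Lipschitz constants. In the second the mean map is real analytic, the random map has such derivatives of every order, and the solution set need only be nonempty. In both classes we construct $\sqrt N$-consistent, asymptotically normal estimators of the least and greatest values of each component over the solution set. The resulting intervals for these values are asymptotically exact when the limiting variance is positive. Otherwise they have length $o_p(N^{-1/2})$ and coverage tending to one. These guarantees hold for each fixed distribution, not uniformly. Counterexamples show that $k$ derivatives cannot be reduced to $k-1$ when $k\ge2$, and that analyticity cannot be weakened to infinite differentiability.

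**Mathematics Subject Classification** 90C33 · 90C15 · 62F25 · 14P10

## 1 Introduction

A variational inequality expresses in one inclusion the optimality conditions of a constrained program or the equilibrium conditions of a game [6]. In a stochastic variational inequality (SVI) the function in that inclusion is an expectation. Let $S\subset\mathbb R^n$ be a nonempty closed convex set with normal cone $\mathbf N_S(x)$, let $O\subset\mathbb R^n$ be open, and let $\xi$ be a random vector with values in $\Xi$. For a measurable map $F:O\times\Xi\to\mathbb R^n$ with mean $f_0(x)=E[F(x,\xi)]$, a true solution is a point $x\in S\cap O$ with

$$0\in f_0(x)+\mathbf N_S(x).\tag{1}$$

The distribution of $\xi$ is known only through an i.i.d. sample $\xi^1,\dots,\xi^N$. Replacing $f_0$ by the sample mean gives the sample average approximation (SAA). This paper concerns confidence intervals for single components of true solutions when the SAA may be a poor guide to them.

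### 1.1 Motivation and related work

Confidence regions and intervals for (1) were developed in [10,15,16]. Lamm and Lu [9, Theorems 1–3] obtained individual intervals with length of order $N^{-1/2}$ and limiting coverage at least $1-\alpha_1-\alpha_2$, where $\alpha_1$ pays for estimating a cone. Lu and Liu [17] later gave easily computed intervals based on a skewed projection of the SAA solution. These methods dispense with strict complementarity. However, they all take $S$ to be polyhedral and the solution to be strongly regular, so that it is locally unique and Lipschitz stable.

Strong regularity fails when multipliers or equilibria are not unique, and when the linearized problem is singular. The SAA can then behave very differently. If $S=\mathbb R$ and $\xi$ is standard normal, its solution converges at rate $N^{-1/6}$ for $F(x,\xi)=x^3-\xi$. For $F(x,\xi)=x^2-\xi$ it has no solution half of the time. Small-residual sets and error bounds still give confidence regions in irregular problems [4,14], but such regions inherit the slow rate.

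The rate $N^{-1/2}$ has been recovered in some special cases. Lee and Liao [12] and Sentana [19] use a specified rank deficiency of the Jacobian as an additional moment condition. Voronin [21] selects binding constraints to obtain $\sqrt N$-consistent estimation and pointwise exact inference for the value of a linear program, without constraint qualifications. We treat nonlinear constrained problems in which the order and form of the degeneracy are unknown.

Our construction draws on several earlier ideas:

- Regularizing a singular root by adjoining equations in derivatives is the deflation technique of numerical algebraic geometry [7,13].
- Our argument for analytic maps adapts Wilkie's method of finding nonsingular solutions of square systems inside a zero set [22, Sect. 5].
- Choosing equations by a test with vanishing tolerance follows consistent moment selection [1] and Cover's decision among countably many hypotheses [5].

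### 1.2 Contributions

Theorem 1 gives intervals at the rate $N^{-1/2}$ for solutions in a given bounded region, when $S$ is semialgebraic and one of the following holds.

- There are finitely many solutions, an error bound of some order $k$ holds, and $F$ has $k$ derivatives with square integrable bounds and Lipschitz constants. The case $k=1$ already contains the setting of [9].
- The map $f_0$ is analytic, $F$ has such derivatives of all orders, and a solution exists. This includes every $F$ that is polynomial in $x$ with square integrable coefficients.

The intervals use the standard normal critical value and are asymptotically exact whenever the limiting variance is positive. If a component is not unique, they apply to the two ends of its range. No monotonicity or nonsingular covariance matrix is needed, and the method is not told $k$.

Theorem 2 shows that, under the assumptions of [9], the new intervals are asymptotically no longer than those of [9], and strictly shorter if the limiting variance is positive. Theorem 4 shows that the smoothness requirements are sharp. With one derivative fewer, no valid method can guarantee a rate better than $N^{-1/(2k)}$. With $f_0$ merely $C^\infty$ and no error bound, none can guarantee any polynomial rate.

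There are two limitations. First, as in [9], limits are taken at a fixed distribution. This cannot be avoided at our rate: for $x^3-\xi$, means that differ by $N^{-1/2}$ can give solutions that differ by $N^{-1/6}$. A similar gap between pointwise and uniform rates is known for finite mixtures [8]. Second, the method searches a list of systems of equations, and we give no bound on the cost of that search.

Section 2 states the assumptions and recalls the intervals of [9]. Section 3 constructs and analyzes the new intervals. Section 4 gives examples and the lower bounds.

## 2 Background

We write $\Rightarrow$ for weak convergence, $\operatorname{ri}$ for relative interior, and $dg$ for the derivative of $g$. Norms are Euclidean or the induced operator norms. The number $\zeta_\alpha$ is defined by $\Pr(|\mathcal N(0,1)|>\zeta_\alpha)=\alpha$. "With high probability" means with probability tending to one.

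Throughout, $S$ is closed, convex and semialgebraic. Polyhedra, second-order cones and semidefinite cones are examples. Let $\Pi_S$ be the Euclidean projector onto $S$, and let $f_N=N^{-1}\sum_iF(\cdot,\xi^i)$. The normal maps [18] of the true and SAA problems are

$$H_0(z)=f_0(\Pi_S(z))+z-\Pi_S(z),\qquad H_N(z)=f_N(\Pi_S(z))+z-\Pi_S(z).$$

Solutions $x$ of (1) correspond one to one to zeros $z$ of $H_0$, through $z=x-f_0(x)$ and $x=\Pi_S(z)$.

Fix a compact box $Z$ with $\Pi_S(Z)\subset O$, and suppose that

$$Z_0=\{z\in Z\mid H_0(z)=0\}$$

is nonempty. The box may isolate one solution, as in the local analysis of [9], or contain many. For a fixed index $j$, let $\varphi(z)$ be either $(z)_j$ or $(\Pi_S(z))_j$. These choices correspond to Theorems 1 and 2 of [9]. Our targets are

$$\theta^-=\min_{Z_0}\varphi,\qquad\theta^+=\max_{Z_0}\varphi .$$

In checking the following assumptions, $O$ may be replaced by any open neighborhood of $\Pi_S(Z)$. The first depends on an order $m\in\{1,2,\dots,\infty\}$, which is an input to the method.

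**Assumption 1** If $m$ is finite, then almost surely $F(\cdot,\xi)$ is $m$ times continuously differentiable on $O$, and its partial derivatives of orders $0,\dots,m$ are bounded by $L(\xi)$ and Lipschitz with constant $L(\xi)$, where $E[L(\xi)^2]<\infty$. If $m=\infty$, this holds for every finite order, with $L$ depending on the order.

**Assumption 2** At least one of the following holds.

(a) The set $Z_0$ is finite, and there are an integer $k$ with $1\le k\le m$ and a constant $\kappa>0$ such that

$$\|H_0(z)\|\ge\kappa\operatorname{dist}(z,Z_0)^k\quad\text{for all }z\in Z.\tag{2}$$

(b) The map $f_0$ is real analytic on $O$, and $m=\infty$.

In case (b), inequality (2) also holds for some $k$ and $\kappa$. Indeed, $\|H_0\|$ is then continuous and subanalytic on the compact set $Z$, and (2) is the Łojasiewicz inequality for such functions [2, Sect. 6].

Assumption 1 permits differentiation under the expectation up to order $m$. We also use the following consequence of [20, Example 19.7]. If a random function on a compact subset of a Euclidean space has a square integrable bound and Lipschitz constant, then its sample mean converges uniformly at rate $O_p(N^{-1/2})$. In particular,

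$$\sup_Z\|H_N-H_0\|=O_p(N^{-1/2}).\tag{3}$$

We now recall the setting of [9]. There $S$ is polyhedral, so $\Pi_S$ is affine on each cell of a polyhedral subdivision of $\mathbb R^n$ called the normal manifold. Assumption 1 of [9] gives ours with $m=1$ when $O$ is bounded. Assumption 2 of [9] is strong regularity: the B-derivative $dH_0(z_0)$ at a solution $z_0$ is a homeomorphism. Since that derivative is positively homogeneous, $\|H_0(z)\|\ge\kappa\|z-z_0\|$ near $z_0$. Thus our Assumption 2(a) holds with $k=1$ whenever $Z_0=\{z_0\}$.

Suppose in addition that the covariance matrix $\Sigma_0$ of $F(\Pi_S(z_0),\xi)$ is nonsingular. The following facts are in [9, Sect. 2 and Lemma 1].

- The local SAA solution $z_N$ converges to $z_0$, and the sample covariance matrix $\Sigma_N$ converges to $\Sigma_0$.
- With high probability $z_N$ is interior to an $n$-dimensional cell $P_N$ that contains $z_0$.
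- The matrix $M_N=dH_N(z_N)$ differs by $o_p(1)$ from the nonsingular matrix representing $dH_0(z_0)$ on $\operatorname{cone}(P_N-z_0)$.

Lamm and Lu choose a lowest-dimensional face of $P_N$ that meets a $1-\alpha_1$ confidence region for $z_0$. That region shrinks to $z_0$. With $\tilde z_N$ in the relative interior of the face, they set $K_N=\operatorname{cone}(P_N-\tilde z_N)$. Their interval is $\varphi(z_N)\pm\tilde w_N$, where $\sqrt N\tilde w_N$ is the $1-\alpha_2$ quantile of

$$|d\varphi(z_N)Y|\ \text{ given }\ Y\in K_N,\qquad Y\sim\mathcal N(0,M_N^{-1}\Sigma_NM_N^{-T}).\tag{4}$$

They also allow further cones to be added, which cannot decrease $\tilde w_N$.

## 3 A new method for individual confidence intervals

We replace the possibly singular equation $H_0(z)=0$ by a nonsingular auxiliary system whose solution attains $\theta^-$ or $\theta^+$. The system is polynomial in derivatives of $f_0$, which can be estimated at rate $N^{-1/2}$. Its coefficients are rational, so it comes from a countable list and can be identified exactly.

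Section 3.1 defines the estimator, and Sect. 3.2 establishes coverage and length. Section 3.3, whose proofs do not use Sect. 3.2, shows that a suitable system exists and is selected.

### 3.1 Estimation from an auxiliary system

A *chart* is an injective analytic immersion $\sigma:U\to Z$, with $U\subset\mathbb R^l$ open and $0\le l\le n$, such that $\pi=\Pi_S\circ\sigma$ is analytic. We fix finitely many charts whose images partition $Z$.

For polyhedral $S$ we use affine parametrizations of the nonempty sets $\operatorname{ri}C\cap\operatorname{ri}Z'$, where $C$ is a cell of any dimension and $Z'$ is a face of $Z$. In general, the graph of $\Pi_S$ over $Z$ is semialgebraic. It is therefore a finite disjoint union of analytic submanifolds, each analytically diffeomorphic to an open cube [3, Proposition 2.9.10]. If $(\sigma,\pi)$ parametrizes one of them, then $\|d\pi(u)v\|\le\|d\sigma(u)v\|$ because $\Pi_S$ is nonexpansive. Hence $\sigma$ is a chart.

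On a chart put $\varphi_\sigma=\varphi\circ\sigma$. For an integer $0\le r<m$ define

$$h(u,\xi)=F(\pi(u),\xi)+\sigma(u)-\pi(u),\qquad J(u,\xi)=\big(u,\ \partial^\beta\varphi_\sigma(u),\ \partial^\beta h(u,\xi)\big)_{|\beta|\le r}.$$

Subscripts $0$ and $N$ denote expectations and sample means, so that $h_0=H_0\circ\sigma$. A polynomial map $G$ with rational coefficients and values in $\mathbb R^l$ defines an *auxiliary system* and its sample version,

$$g_0=G\circ J_0,\qquad g_N=G\circ J_N .$$

By the chain rule and Assumption 1, $J$ and $dJ$ have square integrable bounds and Lipschitz constants on every closed ball in $U$. On such a ball $dJ_0$ and $dg_0$ are therefore Lipschitz, and

$$\sup\big(\|J_N-J_0\|+\|dJ_N-dJ_0\|+\|g_N-g_0\|+\|dg_N-dg_0\|\big)=O_p(N^{-1/2}).\tag{5}$$

A *candidate* is a quadruple $\mathcal C=(\sigma,r,G,B)$. Here $B$ is a closed ball with rational center and positive rational radius, and the concentric ball $2B$ of twice the radius lies in $U$. When $l=0$, the sets $U$ and $B$ are a single point and the system is empty. There are countably many candidates. Fix an enumeration $\mathcal C_1,\mathcal C_2,\dots$ that does not depend on the sample.

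**Selection.** Let $\bar\theta_N^-$ and $\bar\theta_N^+$ be the minimum and maximum of $\varphi$ over

$$R_N=\{z\in Z\mid\|H_N(z)\|\le N^{-1/2}\log N\},$$

or zero if $R_N$ is empty. The following steps are carried out once for each sign, with the same enumeration, and we omit the sign from the notation. Define

$$\Delta_N(\mathcal C)=\Big(\max_{2B}\|dg_N-I_l\|-\tfrac12\Big)_++\min_{u\in B}\big(\|g_N(u)\|+\|h_N(u)\|+|\varphi_\sigma(u)-\bar\theta_N|\big).\tag{6}$$

Select the first of $\mathcal C_1,\dots,\mathcal C_N$ for which $\Delta_N\le1/\log N$.

Define $\Delta_0$ by (6) with $g_0,h_0,\theta$ in place of $g_N,h_N,\bar\theta_N$, and call a candidate *correct for $\theta$* if $\Delta_0=0$. This means that $\|dg_0-I_l\|\le1/2$ on $2B$ and that some $a\in B$ satisfies

$$g_0(a)=0,\qquad h_0(a)=0,\qquad\varphi_\sigma(a)=\theta.\tag{7}$$

The point $a$ is unique, since $g_0$ is injective on $2B$.

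**Estimation.** For the selected candidate, let $u_N$ be the zero of $g_N$ in $2B$. For $i=1,\dots,N$ put

$$\begin{aligned}\eta_{N,i}&=-dg_N(u_N)^{-1}\,dG(J_N(u_N))\,[J(u_N,\xi^i)-J_N(u_N)],\\ A_{N,i}&=d\varphi_\sigma(u_N)\eta_{N,i},\\ W_{N,i}&=h(u_N,\xi^i)-h_N(u_N)+dh_N(u_N)\eta_{N,i}.\end{aligned}$$

We reduce the variance of $\varphi_\sigma(u_N)$ by using the residual $h_N(u_N)$ as a control variate. With $\lambda_N=N^{-1/4}$, let $b_N\in\mathbb R^n$ minimize

$$N^{-1}\sum_i(A_{N,i}-b^TW_{N,i})^2+\lambda_N\|b\|^2 .$$

The estimate, its variance estimate and the half-width are

$$\begin{gathered}\hat\theta_N=\varphi_\sigma(u_N)-b_N^Th_N(u_N),\qquad s_N^2=N^{-1}\sum_i(A_{N,i}-b_N^TW_{N,i})^2,\\ w_N=\max\{\zeta_\alpha s_NN^{-1/2},\ N^{-2/3}\}.\end{gathered}\tag{8}$$

If no candidate is selected, or $g_N$ has no unique zero in $2B$, or $dg_N(u_N)$ is singular, set $\hat\theta_N=\bar\theta_N$ and $s_N=0$.

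For a correct candidate, the corresponding population quantities are

$$\eta(\xi)=-dg_0(a)^{-1}dG(J_0(a))[J(a,\xi)-J_0(a)],\qquad A=d\varphi_\sigma(a)\eta,\qquad W=h(a,\xi)+dh_0(a)\eta .$$

They are centered and square integrable. Let

$$s^2=\min_bE[(A-b^TW)^2],\tag{9}$$

and let $b_0$ be the minimizer of least norm. We write $\bar\eta_N,\bar A_N,\bar W_N$ for the sample means of $\eta,A,W$.

**Lemma 1** *Suppose that Assumption 1 holds and that (8) is computed from a fixed correct candidate. Then*

$$\varphi_\sigma(u_N)-\theta=\bar A_N+O_p(N^{-1}),\qquad h_N(u_N)=\bar W_N+O_p(N^{-1}),\tag{10}$$

*and $b_N\to b_0$ and $s_N\to s$ in probability. If $s=0$, then $b_N-b_0=O_p(N^{-1/4})$.*

*Proof* By (5), with high probability $\|dg_N-I_l\|\le3/4$ on $2B$, and the closed ball of radius $4\|g_N(a)\|$ about $a$ lies in $2B$. The map $u\mapsto u-g_N(u)$ then has Lipschitz constant $3/4$ on $2B$ and sends that ball into itself. So $g_N$ has a unique zero $u_N$ in $2B$, its Jacobian there is nonsingular, and $u_N-a=O_p(N^{-1/2})$.

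On the segment from $a$ to $u_N$ we have $dg_N=dg_0(a)+O_p(N^{-1/2})$ uniformly. Hence

$$0=g_N(a)+dg_0(a)(u_N-a)+O_p(N^{-1}).$$

Also $g_N(a)=dG(J_0(a))[J_N(a)-J_0(a)]+O_p(N^{-1})$. Together these give $u_N-a=\bar\eta_N+O_p(N^{-1})$. Expanding $\varphi_\sigma$ and $h_N$ along the same segment proves (10).

The same bounds and the Lipschitz property of $J$ give

$$|A_{N,i}-A(\xi^i)|+\|W_{N,i}-W(\xi^i)\|\le(1+L(\xi^i))\,O_p(N^{-1/2}),\tag{11}$$

where the last factor does not depend on $i$. Let $\Gamma_N$ and $\nu_N$ be the sample means of $WW^T$ and $AW$. Define $\hat\Gamma_N$ and $\hat\nu_N$ in the same way from $A_{N,i}$ and $W_{N,i}$. By (11) and the Cauchy–Schwarz inequality, $\hat\Gamma_N-\Gamma_N$ and $\hat\nu_N-\nu_N$ are $O_p(N^{-1/2})$.

Let $\mathcal L$ be the range of $\Gamma=E[WW^T]$. Almost surely every $W(\xi^i)$ lies in $\mathcal L$. Thus $\nu_N\in\mathcal L$, and $\Gamma_N$ restricts to an operator on $\mathcal L$ that converges to the positive definite restriction of $\Gamma$. It follows that

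$$\tilde b_N=(\Gamma_N+\lambda_NI_n)^{-1}\nu_N\to b_0\in\mathcal L$$

almost surely. Since $b_N=(\hat\Gamma_N+\lambda_NI_n)^{-1}\hat\nu_N$ and $\hat\Gamma_N$ is positive semidefinite,

$$\|b_N-\tilde b_N\|\le\lambda_N^{-1}\big\|\hat\nu_N-\nu_N-(\hat\Gamma_N-\Gamma_N)\tilde b_N\big\|=O_p(N^{-1/4}).$$

So $b_N\to b_0$. Then $s_N\to s$ by (11) and the law of large numbers.

If $s=0$, then $A=b_0^TW$ almost surely, so $\nu_N=\Gamma_Nb_0$. Because $b_0\in\mathcal L$, we obtain $\tilde b_N-b_0=-\lambda_N(\Gamma_N+\lambda_NI_n)^{-1}b_0=O_p(\lambda_N)$. □

### 3.2 Limiting coverage probabilities and lengths

Restoring the signs, define

$$\mathcal I_N=[\hat\theta_N^--w_N^-,\ \hat\theta_N^++w_N^+].$$

**Theorem 1** *Let $S$ be closed, convex and semialgebraic, let $Z_0$ be nonempty, and suppose that Assumptions 1 and 2 hold. Let $\alpha\in(0,1)$.*

*(a) Let $\theta$ be $\theta^-$ or $\theta^+$. A correct candidate exists. With $s$ given by (9) for the first one,*

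$$\sqrt N(\hat\theta_N-\theta)\Rightarrow\mathcal N(0,s^2),\qquad\sqrt N\,w_N\to\zeta_\alpha s\ \text{ in probability},$$

*and*

$$\lim_{N\to\infty}\Pr\big(|\hat\theta_N-\theta|\le w_N\big)=\begin{cases}1-\alpha&\text{if }s>0,\\1&\text{if }s=0.\end{cases}$$

*(b) The endpoints of $\mathcal I_N$ are within $O_p(N^{-1/2})$ of $\theta^-$ and $\theta^+$, and*

$$\liminf_{N\to\infty}\Pr\big(\varphi(z)\in\mathcal I_N\text{ for every }z\in Z_0\big)\ge1-\alpha .$$

*(c) If $\theta^-=\theta^+$, in particular if $Z_0$ is a single point, then with high probability $\mathcal I_N$ is the interval $\hat\theta_N\pm w_N$ of part (a).*

*Proof* By Theorem 3 below, a correct candidate exists and the first one is selected with high probability. We may therefore compute (8) from that fixed candidate. Lemma 1 gives

$$\hat\theta_N-\theta=(\bar A_N-b_0^T\bar W_N)-(b_N-b_0)^T\bar W_N+O_p(N^{-1}).\tag{12}$$

The second term is $o_p(N^{-1/2})$, and the central limit theorem applies to the first. This proves the weak convergence. The limit of $\sqrt Nw_N$ follows from $s_N\to s$.

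If $s>0$, Slutsky's theorem shows that each of the events $\theta<\hat\theta_N-w_N$ and $\theta>\hat\theta_N+w_N$ has limiting probability $\alpha/2$. If $s=0$, the first term of (12) is zero almost surely and the others are $O_p(N^{-3/4})$. Since $w_N\ge N^{-2/3}$, both events then have limiting probability zero. This proves (a).

The rate in (b) follows from (a). Coverage in (b) fails only if $\theta^-<\hat\theta^-_N-w_N^-$ or $\theta^+>\hat\theta_N^++w_N^+$, and each of these has limiting probability at most $\alpha/2$.

In (c) the first correct candidate is the same for both signs. With high probability both runs select it, and they then return the same values in (8). □

We next compare lengths in the setting of [9]. The proof uses a skewed projection onto the subspace common to the cones, an idea of Lu and Liu [17]. The purpose of the result is to show that the wider scope of Theorem 1 costs nothing in asymptotic length against [9].

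**Theorem 2** *Let $S$ be polyhedral, with the affine charts above, and suppose that Assumption 1 holds. Let $Z_0=\{z_0\}$, where $z_0$ is interior to $Z$ and strongly regular, and let $\Sigma_0$ be nonsingular. Let $\alpha=\alpha_1+\alpha_2<1$ with $\alpha_1,\alpha_2>0$. Then the half-width defined by (4) satisfies*

$$\sqrt N\,\tilde w_N\ge\zeta_{\alpha_2}s-o_p(1).$$

*In particular, if $s>0$, then $w_N/\tilde w_N\le\zeta_\alpha/\zeta_{\alpha_2}+o_p(1)$, and $\zeta_\alpha/\zeta_{\alpha_2}<1$.*

*Proof* Let $C_0$ be the cell with $z_0\in\operatorname{ri}C_0$, and let $E_0$ be the subspace parallel to it. Every correct candidate uses the chart with $\sigma(a)=z_0$. If $l=0$, then $s=0$ and there is nothing to prove. Otherwise the columns of $T=d\sigma(a)$ form a basis of $E_0$.

Put $D=dh_0(a)$ and $\ell=d\varphi_\sigma(a)$. Strong regularity implies that $D$ has full column rank. Define

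$$v=\ell(D^T\Sigma_0^{-1}D)^{-1}\ell^T,\qquad b^T=\ell(D^T\Sigma_0^{-1}D)^{-1}D^T\Sigma_0^{-1}.$$

Since $b^TD=\ell$, we have $A-b^TW=-b^Th(a,\xi)$, which has variance $v$. Thus $s^2\le v$.

The cells are closed and finite in number, and the confidence region shrinks to $z_0$. With high probability the face defining $K_N$ therefore contains $z_0$, and hence contains $C_0$. The convex cone $K_N$ then contains $E_0$, so $K_N+E_0=K_N$.

Given such a sample, write the vector in (4) as $Y=Y'+Y''$, where $Y'$ is its orthogonal projection onto $E_0$ for the inner product defined by $M_N^T\Sigma_N^{-1}M_N$. The two parts are independent, and the event $Y\in K_N$ depends only on $Y''$. Conditionally on this event, $d\varphi(z_N)Y$ is thus an independent shift of a centered normal variable with variance

$$v_N=d\varphi(z_N)T\,(T^TM_N^T\Sigma_N^{-1}M_NT)^{-1}\,T^Td\varphi(z_N)^T .$$

Shifting a centered normal variable cannot increase the probability of an interval symmetric about zero. Hence $\sqrt N\tilde w_N\ge\zeta_{\alpha_2}\sqrt{v_N}$.

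Finally, $\varphi$ is affine on $P_N\supset C_0$, so $d\varphi(z_N)T=\ell$. The facts recalled in Sect. 2 give $M_NT\to D$ and $\Sigma_N\to\Sigma_0$ in probability. So $v_N\to v\ge s^2$. The last assertion follows from Theorem 1(a). □

### 3.3 Identification of an auxiliary system

Call a solution $\sigma(a)\in Z_0$ *deflatable* if some auxiliary system has $g_0(a)=0$ and $dg_0(a)$ nonsingular. This is automatic when $l=0$. To find deflatable solutions we show that a direction undetected by all auxiliary equations can be followed along a curve.

**Lemma 2** *Let $\mathcal R$ be a ring of real analytic functions on an open subset of a Euclidean space, closed under partial differentiation. Fix a point $a$ of that set and put $\mathfrak I=\{g\in\mathcal R\mid g(a)=0\}$. Let $V$ be a vector field with components in $\mathcal R$ such that $dg(a)V(a)=0$ for all $g\in\mathfrak I$. Then every $g\in\mathfrak I$ vanishes on the integral curve $\gamma$ of $V$ with $\gamma(0)=a$.*

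*Proof* Write $Vg=\sum_iV_i\,\partial_ig$. By hypothesis, $g\in\mathfrak I$ implies $Vg\in\mathfrak I$. Thus $(g\circ\gamma)^{(i)}(0)=(V^ig)(a)=0$ for all $i\ge0$. Integral curves of analytic vector fields are analytic, so $g\circ\gamma$ is identically zero. □

**Proposition 1** *Under Assumptions 1 and 2(b), each of $\theta^-$ and $\theta^+$ is attained at a deflatable solution.*

*Proof* Let $\theta$ be one of the two values. Choose a chart on which

$$\mathcal A=\{a\in U\mid h_0(a)=0,\ \varphi_\sigma(a)=\theta\}$$

is nonempty. Let $\mathcal R$ be the ring generated over $\mathbb Q$ by the coordinates, by $\varphi_\sigma$, by the components of $h_0$, and by all their partial derivatives. Its elements are analytic, and since $m=\infty$, any $l$ of them form an auxiliary system. For $a\in U$ put

$$\mathcal T(a)=\bigcap\{\ker dg(a)\mid g\in\mathcal R,\ g(a)=0\}.$$

Choose $a\in\mathcal A$ to minimize $e=\dim\mathcal T(a)$. It suffices to show that $e=0$.

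Suppose that $e>0$. Choose $g_1,\dots,g_{l-e}\in\mathcal R$ that vanish at $a$ and have independent gradients there. The entries of these gradients lie in the subring $\{g(a)\mid g\in\mathcal R\}$ of $\mathbb R$. Solving over its field of fractions and clearing denominators, we find a vector field $V$ with components in $\mathcal R$ and $0\ne V(a)\in\mathcal T(a)$.

Let $\gamma$ be its integral curve through $a$. Lemma 2 gives $h_0(\gamma(t))=0$, so $\sigma(\gamma(t))\in Z_0$. Consequently $\varphi_\sigma\circ\gamma$ has an extremum at $t=0$, and the element $V\varphi_\sigma$ of $\mathcal R$ vanishes at $a$. By Lemma 2 it vanishes along $\gamma$. Thus $\varphi_\sigma\circ\gamma$ is constant, and $\gamma$ stays in $\mathcal A$.

Choose $i$ with $V_i(a)\ne0$. There are arbitrarily small $t$ for which $\rho=\gamma_i(t)$ is rational. The functions

$$g_1,\ \dots,\ g_{l-e},\ u_i-\rho$$

belong to $\mathcal R$ and vanish at $\gamma(t)$. Their gradients do not depend on $\rho$. They are independent at $a$, because only the last fails to annihilate $V(a)$. They are therefore independent at $\gamma(t)$ for small $t$. This gives $\dim\mathcal T(\gamma(t))<e$, contrary to the choice of $a$. □

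With only finitely many derivatives, Lemma 2 cannot be applied on the chart. We apply it in the space of Taylor polynomials instead.

**Proposition 2** *Under Assumptions 1 and 2(a), every point of $Z_0$ is deflatable by a system with $r=k-1$.*

*Proof* Let $\sigma(a)\in Z_0$, with $l\ge1$. Let $\mathcal P$ be the space of polynomial maps $q:\mathbb R^l\to\mathbb R^n$ of degree at most $k$, with coordinates $\partial^\beta q(0)$. Write $q=(q^{<},q^{=})$, where $q^{<}$ collects the coordinates with $|\beta|<k$ and $q^{=}$ those with $|\beta|=k$. Let $p\in\mathcal P$ be the Taylor polynomial of $y\mapsto h_0(a+y)$, so that $p(0)=0$.

Since $Z_0$ is finite and $\sigma$ is an immersion, (2) bounds $\|h_0(a+y)\|$ below by a positive multiple of $\|y\|^k$ for small $y$. The Taylor remainder is $o(\|y\|^k)$. Hence, for some rational $c>0$, the polynomial $p$ belongs to

$$\mathcal G=\{q\in\mathcal P\mid\|q(y)\|^2\ge c\|y\|^{2k}\text{ whenever }\|y\|^2\le c\}.$$

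This set is defined by a first-order formula with rational coefficients. By the Tarski–Seidenberg theorem [3, Sects. 1.4 and 5.2], membership in $\mathcal G$ is determined by the signs of finitely many polynomials on $\mathcal P$ with rational coefficients.

Consider the functions $u\mapsto G\big((\partial^\beta h_0(u))_{|\beta|<k}\big)$, where $G$ is a scalar polynomial with rational coefficients and $G(p^<)=0$. They vanish at $a$, and their derivatives at $a$ in a direction $v$ are $dG(p^<)(\partial_vp)^<$. If their gradients span $\mathbb R^l$, then $l$ of them form the required system. Suppose they do not. Then some $v\ne0$ satisfies

$$dG(p^<)(\partial_vp)^<=0\quad\text{for all such }G.\tag{13}$$

These linear equations have coefficients in the field $\mathbb K=\mathbb Q(p)$ generated by the coordinates of $p$. We may therefore take $v\in\mathbb K^l$.

By (13), the rule $G(p^<)\mapsto dG(p^<)(\partial_vp)^<$, now for arbitrary polynomials $G$ over $\mathbb Q$, is a well-defined derivation from $\mathbb Q[p^<]$ to $\mathbb K$. In characteristic zero it extends to a derivation $\delta:\mathbb K\to\mathbb K$ [11, Chap. VIII, §5]. To construct the extension, pass to fractions and adjoin the remaining coordinates one at a time. A transcendental element can be given the value zero. The value at an algebraic element is found by differentiating its minimal equation.

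Apply $\delta$ to each coordinate of $p$ to obtain $w\in\mathcal P$. Then $w^<=(\partial_vp)^<$, and

$$dQ(p)w=\delta(Q(p))=0\tag{14}$$

for every polynomial $Q$ on $\mathcal P$ with rational coefficients and $Q(p)=0$. After multiplying $v$ and $w$ by a common nonzero denominator, we can write $v=\mathbf v(p)$ and $w^{=}=\mathbf w(p)$, where $\mathbf v$ and $\mathbf w$ are polynomial maps with rational coefficients. Regard $\mathbf w(q)$ as a homogeneous element of $\mathcal P$ of degree $k$, and define a vector field on $\mathcal P$ by

$$V(q)=\partial_{\mathbf v(q)}q+\mathbf w(q).$$

The first term has degree less than $k$, so $V(p)=w$.

Let $q_t$ be the integral curve of $V$ with $q_0=p$. By (14) and Lemma 2, every polynomial over $\mathbb Q$ that vanishes at $p$ vanishes along $q_t$. Any other polynomial keeps its sign for small $t$. Applying this to the finitely many polynomials that describe $\mathcal G$ shows that $q_t\in\mathcal G$ for small $t$.

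Now put $y_t=-\int_0^t\mathbf v(q_\tau)\,d\tau=-tv+O(t^2)$. The chain rule gives

$$\frac d{dt}\big[q_t(y_t)\big]=V(q_t)(y_t)-(\partial_{\mathbf v(q_t)}q_t)(y_t)=\mathbf w(q_t)(y_t)=O(|t|^k).$$

Since $q_0(y_0)=0$, it follows that $q_t(y_t)=O(|t|^{k+1})$. But $q_t\in\mathcal G$ and $v\ne0$ imply that $\|q_t(y_t)\|$ is at least a positive multiple of $|t|^k$ for small $t$. This is a contradiction. □

**Theorem 3** *Under the hypotheses of Theorem 1, let $\theta$ be $\theta^-$ or $\theta^+$. A candidate correct for $\theta$ exists, and the rule of Sect. 3.1 selects the first one with probability tending to one.*

*Proof* By Proposition 1 or 2, there are a chart, a point $a$ and a system that satisfy (7) with $dg_0(a)$ nonsingular. Multiply $G$ on the left by a rational matrix close to $dg_0(a)^{-1}$, so that $\|dg_0(a)-I_l\|<1/4$. By continuity, a sufficiently small rational ball containing $a$ completes a correct candidate. Let $i_0$ be the least index of a correct candidate.

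By (3), with high probability

$$Z_0\subset R_N\subset\{z\in Z\mid\|H_0(z)\|\le2N^{-1/2}\log N\}.$$

Inequality (2) holds in both cases of Assumption 2, and $\varphi$ is Lipschitz. Therefore

$$|\bar\theta_N-\theta|=O_p\big((N^{-1/2}\log N)^{1/k}\big)=o_p(1/\log N).$$

Together with (5), this gives

$$\max_{i\le i_0}|\Delta_N(\mathcal C_i)-\Delta_0(\mathcal C_i)|=o_p(1/\log N).$$

We have $\Delta_0(\mathcal C_{i_0})=0$, while $\Delta_0(\mathcal C_i)$ is a positive constant for each $i<i_0$. With high probability, then, $\mathcal C_{i_0}$ passes the test and all its predecessors fail. □

## 4 Examples and counterexamples

We begin with two problems that are not strongly regular. In each we exhibit a system that gives a correct candidate after rescaling. The variance in Theorem 1 depends on which correct candidate comes first in the enumeration.

Let $S=\mathbb R$ and $F(x,\xi)=\xi_3x^3+\xi_2x^2+\xi_1x+\xi_0$, where $\xi$ has a nonsingular covariance matrix. Suppose that $f_0(x)=(x-x_0)^3$, with $x_0$ interior to $Z$. SAA solutions have errors of order $N^{-1/6}$. The auxiliary equation $f_N''(x)=0$ gives $u_N=-\bar\xi_2/(3\bar\xi_3)$, where bars denote sample means, and its error is of order $N^{-1/2}$. Here $A=-(\xi_2+3x_0\xi_3)/3$ and $W=F(x_0,\xi)$. These are not proportional, so $s>0$ and the interval from this system is asymptotically exact.

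Next let $S=[0,1]^2$, $Z=[-1,2]^2$ and

$$F(x,\xi)=(\xi_1x_1+\xi_2x_2-\xi_3,\ \ \xi_4x_1+\xi_5x_2-\xi_6),$$

with $\xi$ square integrable. Suppose that both components of $f_0$ equal $x_1+x_2-t$, where $0<t<1$. The solutions form a segment, on which $x_1$ ranges over $[0,t]$. The upper end is attained on the chart $\sigma(u)=(u,0)$, $0<u<1$. The first component of $h_0$ is an auxiliary system there, and it gives $u_N=\bar\xi_3/\bar\xi_1$. At the lower end $\varphi_\sigma$ is identically zero, so $s=0$.

We now show that the smoothness conditions in Assumption 2 cannot be relaxed. Let $\mathcal K$ be the middle-thirds Cantor set. For a known function $\psi$ that is strictly increasing on $[0,1]$, consider the family

$$S=Z=[0,1],\quad O=(-1,2),\quad F(x,\xi)=\psi(x)-\xi,\quad\xi\sim\mathcal N(\psi(x_0),1),\quad x_0\in\mathcal K.\tag{15}$$

Each member has the unique solution $z_0=x_0$. Call a sequence of intervals $\mathcal J_N$ computed from the sample *valid* if $\liminf_N\Pr_{x_0}(x_0\in\mathcal J_N)\ge1-\alpha$ for every $x_0\in\mathcal K$. No uniformity is required. Write $|\mathcal J_N|$ for the length.

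**Theorem 4** *Let $0<\alpha<1/2$.*

*(a) For each $k\ge2$ there is a $\psi$ such that every problem in (15) satisfies (2) and Assumption 1 with $m=k-1$, and the following holds. For every valid sequence there are $x_0\in\mathcal K$ and $c>0$ with*

$$\limsup_{N\to\infty}\Pr\nolimits_{x_0}\big(|\mathcal J_N|\ge cN^{-1/(2k)}\big)>0 .$$

*(b) There is a $\psi\in C^\infty(\mathbb R)$, so that Assumption 1 holds with $m=\infty$, for which the following holds. For every valid sequence there is an $x_0\in\mathcal K$ with*

$$\limsup_{N\to\infty}\Pr\nolimits_{x_0}\big(|\mathcal J_N|\ge N^{-\rho}\big)>0\quad\text{for every }\rho>0 .$$

*Proof* We first prove a bound for any continuous $\psi$. Put $\varepsilon=(1-2\alpha)/2$ and

$$\omega(t)=\sup\{|\psi(x)-\psi(y)|\mid x,y\in\mathcal K,\ |x-y|\le t\}.$$

Let $i_N\ge1$ be the least integer for which $\delta_N=2\cdot3^{-i_N}$ satisfies $\sqrt N\omega(\delta_N)\le\varepsilon$. For $x\in\mathcal K$, obtain $x^*$ by switching the $i_N$th ternary digit between $0$ and $2$. This map preserves the Cantor measure $\mu$, and $|x-x^*|=\delta_N$.

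The laws of the sample under $x$ and $x^*$ are at total variation distance at most $\sqrt N|\psi(x)-\psi(x^*)|\le\varepsilon$. An interval that contains both points has length at least $\delta_N$. Therefore

$$\Pr\nolimits_x(|\mathcal J_N|\ge\delta_N)\ge\Pr\nolimits_x(x\in\mathcal J_N)+\Pr\nolimits_{x^*}(x^*\in\mathcal J_N)-1-\varepsilon .$$

Integrate with respect to $\mu$. By validity and Fatou's lemma, the integral of the left side has lower limit at least $1-2\alpha-\varepsilon=\varepsilon$. The reverse Fatou lemma then gives an $x_0\in\mathcal K$ with

$$\limsup_N\Pr\nolimits_{x_0}(|\mathcal J_N|\ge\delta_N)\ge\varepsilon.\tag{16}$$

If $\omega(t)\le C_kt^k$ for all $t$, the minimality of $i_N$ implies that $\delta_N\ge c_kN^{-1/(2k)}$ for some $c_k>0$.

For (a), let $\chi(t)=(t(1-t))^{k-1}$ on $[0,1]$ and $\chi=0$ elsewhere. Define $\psi$ by $\psi(0)=0$ and

$$\psi'(x)=\sum_{(a,b)}(b-a)^{k-1}\chi\Big(\frac{x-a}{b-a}\Big),$$

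where the sum runs over the components of $[0,1]\setminus\mathcal K$. The series converges in $C^{k-2}$. Since the components are disjoint, the $(k-2)$th derivatives of its partial sums share the Lipschitz constant of $\chi^{(k-2)}$. So Assumption 1 holds with $m=k-1$. On $[0,1]$ we have

$$\big(\tfrac12\operatorname{dist}(x,\mathcal K)\big)^{k-1}\le\psi'(x)\le\operatorname{dist}(x,\mathcal K)^{k-1}.$$

The upper bound gives $\omega(t)\le t^k$.

Every subinterval of $[0,1]$ of length $t$ contains a triadic interval of length at least $t/6$, whose open middle third misses $\mathcal K$. The lower bound therefore gives $|\psi(x)-\psi(y)|\ge\kappa|x-y|^k$ on $[0,1]$ for some $\kappa>0$. This proves strict monotonicity and (2). Part (a) now follows from (16).

For (b), let $\psi'$ be a nonnegative $C^\infty$ function whose zero set is exactly $\mathcal K$. Such a function exists for every closed set. Since $\mathcal K$ has empty interior, $\psi$ is strictly increasing. Since $\mathcal K$ has no isolated points, all derivatives of $\psi'$ vanish on it. Taylor's theorem gives $\omega(t)\le C_kt^k$ for every $k$. Thus, for each $\rho>0$, we have $\delta_N\ge N^{-\rho}$ for all large $N$, and (16) proves (b). □

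For each $k\ge2$, a single derivative therefore separates the rate $N^{-1/2}$ of Theorem 1 from the rate $N^{-1/(2k)}$ of Theorem 4. Taking $k=2$ shows that the smoothness assumed in [9] cannot by itself give root-$N$ intervals under an error bound of order two.
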